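\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Short Signatures versus Black-Box Classifiers:\\
a Sharp Threshold for Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two groups of binary coded mass spectra are often separated by a signature, which adds up scores attached to a few biomarkers and pairs of biomarkers. We ask when such a rule can compete with the best black-box classifier reading any $d$ of the $L$ biomarkers. For two autologistic (Ising) distributions with bounded fields and sparsely differing couplings, the answer changes abruptly when the total interaction $\lambda$ per site crosses $1$. If $\lambda<1$, a score of bounded order on $O(d)$ biomarkers attains any prescribed fraction $1-\eps$ of the error exponent of the best black box, uniformly in $d$ and $L$. Linear scores suffice when the two groups share their couplings, and pair scores suffice when the couplings are individually weak. A signature with nearly optimal error can be found in polynomial time from $O(d\log L)$ spectra, and order $d\log(L/d)$ is necessary. If $\lambda>1$, a black box on a fixed number of biomarkers can be almost perfect while all scores of a given order on a power of $L$ biomarkers are almost useless. Signature discovery then also becomes computationally hard.

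\medskip\noindent
\textit{Key words:} biomarker signature discovery; Markov Random Fields; autologistic distribution; feature selection; Dobrushin condition; interpretable classification.
\end{abstract}

\section{Introduction}

A pre-processed mass spectrum can be reduced to a binary vector recording which of $L$ reference biomarkers are present, with $L$ in the hundreds or thousands. A clinical test will measure only a few of them, and its decision rule should be readable. \citet{KA} fit one autologistic distribution to each patient group and derive a \textit{signature}: a short list of biomarkers, with a score for each biomarker and for some pairs. On six cancer benchmarks, signatures of 7 to 23 biomarkers matched the best published classifiers within the error margins.

Their theory treats a fixed set of biomarkers, and leaves open two questions which motivate the method. Does a short signature lose anything against a black box which picks the best $d$ biomarkers and processes them arbitrarily? Can a good signature be found without trying all subsets? The log-likelihood ratio of two autologistic distributions is a pair score on all $L$ sites. This does not answer the first question, because the marginals on $d$ sites have interactions of every order.

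For unrestricted distributions, subset selection requires exhaustive search \citep{CVC}. Sparse scoring systems are nevertheless often as accurate as black boxes \citep{UR,Rudin}, and \citet{DBR} discuss this trade-off for general hypothesis classes. Sharp results on feature selection are known for Gaussian classes with a common covariance \citep{DJ,FJY}, where the best rule on every subset is already linear. For Ising models, much work concerns estimation of the parameters or of the whole distribution \citep{KM,DKY}. We know of no earlier result which compares short signatures with the best classifier on $d$ sites for these models.

In this paper we show that both questions have a sharp threshold, at interaction width $1$. Below it, short signatures are nearly optimal and can be learned efficiently (Theorems \ref{thm:exist} and \ref{thm:learn}). Above it, both statements fail, even with common and individually tiny couplings (Theorems \ref{thm:gap} and \ref{thm:hard}; the latter assumes a standard complexity hypothesis). The positive results rest on a dimension-free inequality, by which large parameter differences must show up as large frequency differences on small cliques. The negative results rest on a way of hiding an arbitrary computation from every small set of sites. We also examine a conjecture of \citet{KA} on the normalized Kullback distance.

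\section{Autologistic Distributions, Signatures and Scores}

\subsection{Pairs of Autologistic Models}
We code presence and absence by $\pm1$, which does not change the degree of any polynomial. An autologistic distribution on $\{-1,1\}^L$ has the form
\[
\pi(x)\propto\exp\Big(\sum_i h_ix_i+\sum_{i<j}J_{ij}x_ix_j\Big),
\]
where $J$ is symmetric with zero diagonal. Its \textit{width} is $\max_i\sum_j|J_{ij}|$.

Let $\cM(\lambda,H,\kappa)$ be the set of pairs $(\pi^+,\pi^-)$, on any number of sites, such that both widths are at most $\lambda$, all $|h_i^\pm|\le H$, and each row of $J^+-J^-$ has at most $\kappa$ nonzero entries. The interaction graphs themselves may be dense, and the couplings may have either sign. Put
\[
b=h^+-h^-,\quad a=J^+-J^-,\quad
q(x)=\sum_ib_ix_i+\sum_{i<j}a_{ij}x_ix_j,\quad
\tau_i=|b_i|+\sum_j|a_{ij}|.
\]
All the $\tau_i$ may be nonzero. We write $E^\pm$ for expectation under $\pi^\pm$, and $\Delta g=E^+g-E^-g$. When $\lambda<1$, we set $\Lambda=1/(1-\lambda)$ and $v=\sech^2(H+1)$, and $c,C,c_1,\ldots$ denote positive constants depending only on $(\lambda,H,\kappa)$.

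\subsection{Scores and Black Boxes}
Let $x_A=\prod_{i\in A}x_i$. A \textit{score of order $t$} is a polynomial $F=\sum_{|A|\le t}F_A\,x_A$, and we set $|F|_1=\sum_A|F_A|$. Its \textit{signature} is the set of sites on which it depends, and its \textit{length} is the number of these sites. The scores of \citet{KA} have order 2. The error of $F$ is one minus its balanced performance,
\[
\err(F)=\tfrac12\,\pi^+[F\le0]+\tfrac12\,\pi^-[F>0].
\]
For a set $S$ of sites, let $\pi^\pm_S$ be the marginals and $\ell_S=\log(\pi_S^+/\pi_S^-)$. The least error of any rule reading $x_S$ is $R(S)=\frac12\sum_{x_S}\min(\pi_S^+,\pi_S^-)$. We want to compare
\[
R_d=\min_{|S|\le d}R(S)\qquad\text{and}\qquad
Q_t(D)=\min\{\err(F):\ F\text{ of order }t\text{ and length}\le D\}.
\]

\section{Screening by Frequency Differences}

\subsection{Stability of the Inverse Problem}
For a vector $y$, let $\|y\|$ be the Euclidean norm, and $\|y\|_{(D)}$ the Euclidean norm of the $D$ entries of largest modulus. Vectors are padded with zeros when necessary. Call a matrix $M$ \textit{$C$-bounded} if all its absolute row and column sums are at most $C$. Then
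\begin{equation}\label{top}
\|My\|_{(D)}\le C\,\|y\|_{(D)}.
\end{equation}
Indeed, for $|T|\le D$, Cauchy--Schwarz gives $\sum_{i\in T}(My)_i^2\le C\sum_j\big(\sum_{i\in T}|M_{ij}|\big)y_j^2$. The weights in parentheses lie in $[0,C]$ and have total at most $CD$.

A lower bound on the eigenvalues of the covariance matrix would not be enough for our purpose. It would allow one large change of parameter to be spread over a huge number of tiny changes of frequency. The next result rules this out for every width below $1$.

\begin{proposition}\label{prop:inv}
Fix $J$ of width at most $\lambda<1$. Let $\Sigma$ be any average of covariance matrices of autologistic distributions with couplings $J$ and fields bounded by $H$. Then $\Sigma$ is invertible and $\Sigma^{-1}$ is $(2\Lambda/v)$-bounded.
\end{proposition}
\textbf{Proof:} See Appendix \ref{app:screen}.

\subsection{Greedy Clique Screening}
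Fix an order $t$ and let $\Delta_A=\Delta x_A$. Choose nonempty sets $A_1,A_2,\ldots$ of at most $t$ sites, where $A_r$ maximizes $|\Delta_A|$ among the sets disjoint from the previous ones. Continue until all sites are used. Define
\[
V(D)=\|\tau\|_{(D)}^2,\qquad W(D)=\sum_{r\le D}\Delta_{A_r}^2 .
\]

\begin{proposition}\label{prop:screen}
Let $\lambda<1$. There are $\rho>0$, $t_0\ge2$ and $C$, depending only on $(\lambda,H,\kappa)$, such that a pair in $\cM(\lambda,H,\kappa)$ satisfies
\[
V(D)\le C\,W(D)\qquad\text{for all }D\ge1
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $t=1$ and $J^+=J^-$;
\item[(b)] $t=2$ and $\sum_j(J^-_{ij})^2\le\rho^2$ for all $i$;
\item[(c)] $t=t_0$, with no further assumption.
\end{enumerate}
\end{proposition}
\textbf{Proof:} See Appendix \ref{app:screen}.

We say that $t$ is \textit{admissible} for the pair when (a), (b) or (c) holds. Condition (b) holds as soon as all $|J_{ij}^-|\le\rho^2$. \citet{Jay} use polynomial approximation to recover couplings, at any width $\lambda$, within $\eps$ from moments of order $O(\lambda+H+\log(1/\eps))$. In Proposition \ref{prop:screen} the order does not depend on the accuracy. This matters here, since a signature of length $d$ can exploit differences of size $d^{-1/2}$.

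\section{Optimal Discrimination by Short Signatures}

We use two explicit scores. The \textit{screening score} is
\[
F_D=\sum_{r\le D}\Delta_{A_r}\Big(x_{A_r}-\tfrac12\,(E^+x_{A_r}+E^-x_{A_r})\Big).
\]
It has order $t$ and length at most $tD$. The \textit{truncated score} $q^D$ is the sum of the terms of $q$ which involve at least one of the $D$ sites with largest $\tau_i$. It has length at most $(\kappa+1)D$. Its order is 2, or 1 if $J^+=J^-$.

\begin{theorem}\label{thm:exist}
Let $\lambda<1$ and $0<\eps<1$, and put $K=\exp(C/\eps^2)$ with a suitable $C=C(\lambda,H,\kappa)$. For every pair in $\cM(\lambda,H,\kappa)$, every admissible $t$ and every $d\ge1$,
\[
Q_t(Kd)\ \le\ R_d^{\,1-\eps}.
\]
This bound is achieved by a screening score, or by a truncated score plus a constant.
\end{theorem}
\textbf{Proof:} See Appendix \ref{app:exist}.

Neither $K$ nor $t$ depends on $L$ or $d$, and $t$ does not depend on $\eps$. The bound implies $Q_t(Kd)\le R_d+\eps$, and it remains informative when $R_d$ is exponentially small.

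The proof is a dichotomy. If $V(D)$ becomes large as $D$ is repeatedly doubled, the screening score beats the black box. Otherwise $V$ has a plateau, and there the omitted parameters barely affect the marginal likelihood ratio. A similar split into head and tail appears in the critical index method for halfspaces \citep{Servedio}.

\section{Signature Discovery from Training Spectra}\label{sec:algo}

The algorithm does not estimate $\pi^\pm$ or any partition function. Define the logistic risk
\[
\cL(F)=\tfrac12E^+\log(1+e^{-F})+\tfrac12E^-\log(1+e^{F}).
\]
Given $n$ independent spectra from each group, let $\hat\cL$ be the empirical version of $\cL$ on the first half of the data. Put $\gamma=\eps^2/40$, and let $K_0$ be the constant of Proposition \ref{prop:soft} in Appendix \ref{app:learn}. Starting from $s_0=d$, proceed as follows for $j=0,\ldots,\lceil1/\gamma\rceil$.
\begin{enumerate}
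\item Set $r_j=K_0\sqrt{s_j}$, $k_j=\lceil2r_j^2/\gamma\rceil$ and $s_{j+1}=d+tk_j$.
\item Starting from $F=0$, run $k_j$ Frank--Wolfe steps to minimize $\hat\cL$ over the scores of order $t$ with $|F|_1\le r_j$. Each step adds at most one monomial. Call the result $\hat F_j$.
\end{enumerate}
Return the $\hat F_j$ with the smallest classification error on the second half of the data.

\begin{theorem}\label{thm:learn}
Let $\lambda<1$ and $0<\eps,\zeta<1$. There is $K=K(\lambda,H,\kappa,\eps)$ such that the following holds for every pair in $\cM(\lambda,H,\kappa)$ and every admissible $t$. If $n\ge Kd\log(2L/\zeta)$, the algorithm uses $O(ndL^t)$ arithmetic operations and returns a score $\hat F$ of order $t$ and length at most $Kd$ such that
\[
P\big(\err(\hat F)\le R_d+\eps\big)\ge1-\zeta .
\]
Conversely, fix $K\ge1$ and $H>0$, and let $d$ and $L/d$ be large enough. Any procedure with this guarantee on $\cM(0,H,0)$, for $\eps=1/4$ and $\zeta=1/2$, needs $n\ge c_0\,d\log(L/d)$, where $c_0>0$ is an absolute constant.
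\end{theorem}
\textbf{Proof:} See Appendix \ref{app:learn}.

\section{Failure of Short Signatures above the Threshold}

\subsection{Hiding a Computation in an Autologistic Model}
Consider a Boolean circuit with $g$ wires, inputs and outputs included. From a label $y=\pm1$ and fair random bits, it produces a vector $Z\in\{-1,1\}^k$ with law $\mathcal P^y$. Above width $1$, an autologistic pair can imitate $(\mathcal P^+,\mathcal P^-)$ while showing nothing else to a small set of sites.

\begin{proposition}\label{prop:embed}
For each $\lambda>1$ there are $\mu\in(0,1)$ and $D_0$ with the following property. Given such a circuit and an integer $D\ge\max(g,D_0)$, one can construct, in time polynomial in $D$, a pair in $\cM(\lambda,1/D,0)$ with $L\le D^{60}$ and all $|J_{ij}|\le1/D$, together with disjoint sets $B_1,\ldots,B_k$ of at least $D$ sites each. For $|T|\le D$, the marginal $\pi^y_T$ is within $1/D$ in total variation of the law of $\tilde X_T$, where:
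\begin{itemize}
\item $\tilde X_i=Z_r\eta_i$ for $i\in B_r$, with $Z\sim\mathcal P^y$ and with i.i.d.\ signs $\eta_i$ of mean $\mu$, independent of $Z$;
\item the other coordinates of $\tilde X$ are independent of $(Z,\eta)$, and their law does not depend on $y$.
\end{itemize}
\end{proposition}
\textbf{Proof:} See Appendix \ref{app:embed}.

The encoding of circuits in Markov Random Fields goes back to \citet{BMV}. The simulation of a spin by the phase of a gadget is due to \citet{Sly}, and near-critical complete graphs are used for this purpose by \citet{GKK} and \citet{RV}. In those constructions the internal wires are either declared unobserved or can be read from the sites. Here all sites may be observed, and yet no $D$ of them reveal the wires. This requirement is in the spirit of the private circuits of \citet{ISW}, although our construction is different.

\subsection{Loss of Accuracy and Hardness of Discovery}

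\begin{theorem}\label{thm:gap}
Let $\lambda>1$, $H>0$, $t\ge1$ and $0<\eps<1/4$. There is a fixed integer $d$, and a sequence of pairs in $\cM(\lambda,H,0)$ with $L\to\infty$ and $\max|J_{ij}|\to0$, such that
\[
R_d\le\eps\qquad\text{and}\qquad Q_t(L^{1/60})\ge\tfrac12-\eps .
\]
\end{theorem}

\begin{theorem}\label{thm:hard}
Let $\lambda>1$, $H>0$, $K\ge1$ and $0<\eps<1/4$. Suppose that a randomized polynomial-time algorithm, given $d$ and the parameters of a pair in $\cM(\lambda,H,0)$, distinguishes $R_d\le\eps$ from $R_{Kd}\ge\frac12-\eps$. Then every problem in NP has a randomized quasi-polynomial-time algorithm.
\end{theorem}
\textbf{Proofs:} See Appendix \ref{app:neg}.

The pairs in Theorem \ref{thm:gap} have common and individually weak couplings. Hence the threshold $\lambda=1$ is sharp in each of the cases (a), (b) and (c). Their optimal separator on all $L$ sites is even linear, so the failure comes entirely from the demand for a short signature. For $\lambda<1$ and $K$ large, the problem in Theorem \ref{thm:hard} is easy: simulate spectra with the rapidly mixing Gibbs sampler, apply Theorem \ref{thm:learn}, and estimate the error of the output.

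\section{Kullback Distance and Discrimination Performance}

Let $KL=\Delta q$ be the symmetrized Kullback distance of the pair. On the basis of their benchmarks, \citet{KA} conjectured that maximizing $KL/\sqrt d$ over candidate signatures, with $d$ the length, roughly maximizes performance. Below the threshold, performance is governed by the distance \textit{without} normalization.

\begin{proposition}\label{prop:kl}
If $\lambda<1$, every pair in $\cM(\lambda,H,\kappa)$ satisfies $\frac14e^{-KL/2}\le R_L\le e^{-c\,KL}$.
\end{proposition}
\textbf{Proof:} See Appendix \ref{app:exist}.

The normalized criterion can fail even for independent sites. Under $\pi^\pm$, give site 1 the mean $\pm0.1$, site 2 the mean $\mp0.1$, and every other site the mean $\pm L^{-1/3}$. On any subset, the weak sites contribute $O(L^{-1/6})$ to $KL/\sqrt d$. For large $L$ the criterion therefore selects $\{1,2\}$, whose error is $0.45$, whereas $R_L\to0$.

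\section{Conclusion}

For autologistic populations with bounded fields and sparsely differing couplings, width $1$ separates two regimes. Below it, interpretability costs a constant factor in the number of biomarkers and an arbitrarily small fraction of the error exponent, and a greedy logistic fit finds a nearly optimal signature. Above it, no such guarantee holds for scores of any fixed order.

Our constants are exponential in a power of $1/\eps$, and are not meant as sample size recommendations. We have not treated the critical width $\lambda=1$, nor couplings which differ on a graph of unbounded degree. When the couplings both differ and are individually strong, we obtain a bounded order $t_0$, and we do not know whether $t_0=2$ always suffices.

\section*{Appendix}
\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}

In Appendices \ref{app:dob} to \ref{app:learn} we assume $\lambda<1$. Inequalities between vectors are coordinatewise.

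\section{Dobrushin Estimates}\label{app:dob}

Let $\partial_kf=\frac12(f|_{x_k=1}-f|_{x_k=-1})$, and let $\delta f$ be the vector with entries $\delta_kf=\max|\partial_kf|$. Write $\phi_i=h_i+\sum_jJ_{ij}x_j$, so that $x_i$ has conditional mean $\tanh\phi_i$ given the other sites. Let $|J|$ be the matrix with entries $|J_{ij}|$. The matrix $G=(I-|J|)^{-1}$ is symmetric, nonnegative and $\Lambda$-bounded. The next estimates are variants of classical ones \citep{Follmer,Kulske}.

\begin{proposition}\label{prop:dob}
For width at most $\lambda$, arbitrary fields, and all functions $f,g$:
\begin{enumerate}
\item[(i)] $|\Cov(g,f)|\le\sum_kE\big[\sech^2(\phi_k)\,|\partial_kg|\big]\,(G\delta f)_k$, and hence $\Var f\le\Lambda\|\delta f\|^2$;
\item[(ii)] $E\,e^{f-Ef}\le\exp(\Lambda\|\delta f\|^2)$;
\item[(iii)] $\delta\big(E[f\mid x_T]\big)\le G\,\delta f$ for every set $T$.
\end{enumerate}
\end{proposition}

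\textbf{Proof:} (i) Let $E_i$ be conditional expectation given all sites but $i$, and $P=L^{-1}\sum_iE_i$. We have $\delta_i(E_if)=0$, and $\delta_k(E_if)\le\delta_kf+|J_{ik}|\delta_if$ because $\tanh$ is 1-Lipschitz. Hence $\delta(Pf)\le\big(I-(I-|J|)/L\big)\delta f$. The series $\psi=L^{-1}\sum_{n\ge0}P^n(f-Ef)$ therefore converges, with $\delta\psi\le G\delta f$ and $\sum_k(\psi-E_k\psi)=f-Ef$. The claim follows from
\[
\Cov(g,f)=\sum_kE[g\,(\psi-E_k\psi)]=\sum_kE[\sech^2(\phi_k)\,\partial_kg\,\partial_k\psi].
\]

(ii) Take $g=e^{sf}$ with $s\ge0$. Let $g_\pm$ be its values at $x_k=\pm1$, and $p$ the conditional probability of $x_k=1$. Then $|\partial_kg|\le s\,\delta_kf\,(g_++g_-)/2$ and $\sech^2\phi_k=4p(1-p)$. Thus $\sech^2(\phi_k)|\partial_kg|\le2s\,\delta_kf\,E_kg$. By (i), the derivative in $s$ of $\log Ee^{s(f-Ef)}$ is at most $2s\Lambda\|\delta f\|^2$. Integrate over $[0,1]$.

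(iii) Fix $k\in T$. Let $x_k$ vary in $[-1,1]$, both in the multilinear function $f$ and in the fields of the conditional model on $T^c$. The derivative of $E[f\mid x_T]$ in $x_k$ is
\[
E[\partial_kf\mid x_T]+\Cov\Big(\sum_{j\notin T}J_{kj}x_j,\ f\ \Big|\ x_T\Big).
\]
Apply (i) to the conditional model, whose matrix $G$ is entrywise no larger. The derivative has modulus at most $(\delta f+|J|G\delta f)_k=(G\delta f)_k$. This concludes the proof.

\medskip
For $0\le u\le1$, let $\pi_u\propto\pi^-e^{uq}$, with expectation $E_u$ and matrix $G_u$. These models run from $\pi^-$ to $\pi^+$, and have width at most $\lambda$ and fields bounded by $H$. Put $w^u=G_u\tau$ and $w=\int_0^1w^u\,du$. Since $\delta q=\tau$ and $\frac{d}{du}E_ug=\Cov_u(g,q)$, part (i) and \eqref{top} give
\begin{equation}\label{compare}
|\Delta g|\le\sum_kw_k\,\delta_kg,\qquad\|w\|_{(D)}\le\Lambda\|\tau\|_{(D)}.
\end{equation}
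Differentiating the logarithm of the marginal of $\pi_u$ on $T$ gives
\begin{equation}\label{llr}
\ell_T=\int_0^1\big(E_u[q\mid x_T]-E_uq\big)\,du .
\end{equation}

\section{The Screening Inequality}\label{app:screen}

\textbf{Proof of Proposition \ref{prop:inv}:} Let $\Theta_{ij}=\tanh J_{ij}$. This matrix is $\lambda$-bounded, so every vector $e$ can be written $e=(I-\Theta)y$, with $\|e\|_\infty\le2\|y\|_\infty$. Fix such $e$ and $y$. Consider a model on a subset $U$ of the sites, with the couplings $J$ restricted to $U$ and with arbitrary fields. Put $f_U=\sum_{j\in U}e_jx_j$ and, for $i\in U$,
\[
\mathcal I_i=\tfrac12\big(E[f_U\mid x_i=1]-E[f_U\mid x_i=-1]\big).
\]
We claim that, for all such models,
\begin{equation}\label{infl}
|\mathcal I_i-y_i|\le\lambda\|y\|_\infty .
\end{equation}

We argue by induction on $|U|$, changing one edge at a time as in the recursion of \citet{Weitz}. Passing from $x_i=-1$ to $x_i=1$ adds $2J_{ij}$ to the field at each $j\in U'=U\setminus\{i\}$. Make these changes successively. The change at $j$ leaves the conditional laws given $x_j$ unchanged. It therefore changes $Ef_{U'}$ by $\mathcal I_j'$ times the change of $Ex_j$, where $\mathcal I'_j$ is the above quantity for the current model on $U'$. For some real $\theta$, the change of $Ex_j$ is
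\[
\tanh(\theta+J_{ij})-\tanh(\theta-J_{ij})=\frac{\sinh2J_{ij}}{\cosh^2J_{ij}+\sinh^2\theta}=2s_j\Theta_{ij},\qquad0\le s_j\le1 .
\]
Set $s_j=\mathcal I'_j=0$ for $j\notin U'$. Then
\[
\mathcal I_i=e_i+\sum_j\Theta_{ij}s_j\mathcal I_j'
=y_i+\sum_j\Theta_{ij}\big[s_j(\mathcal I_j'-y_j)-(1-s_j)y_j\big].
\]
Each bracket has modulus at most $\|y\|_\infty$. This is clear for $j\notin U'$, which covers the case $|U|=1$, and it follows from the induction hypothesis for $j\in U'$. So \eqref{infl} holds.

Now let $U$ be the set of all sites, and choose $i$ with $|y_i|=\|y\|_\infty$. In each model entering the average $\Sigma$, we have $\Cov(x_i,f_U)=\Var(x_i)\,\mathcal I_i$ and $\Var(x_i)\ge v$. By \eqref{infl}, $\mathcal I_i$ has the sign of $y_i$ and modulus at least $(1-\lambda)\|y\|_\infty$. Hence $\|\Sigma e\|_\infty\ge v\|e\|_\infty/(2\Lambda)$ for all $e$. This bounds the absolute row sums of $\Sigma^{-1}$, and the column sums follow by symmetry.

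\medskip
\textbf{Proof of Proposition \ref{prop:screen}:} Put $z_k=|\Delta_{A_r}|$ for $k\in A_r$. Then $\|z\|_{(D)}^2\le tW(D)$, so it suffices to prove $\|\tau\|_{(D)}\le C\|z\|_{(D)}$.

In case (a) we have $\tau_i=|b_i|$, $z_i=|\Delta x_i|$ and $(\Delta x_i)_i=\Sigma b$, where $\Sigma$ is the average over $u$ of the covariance matrices of $\pi_u$. Apply Proposition \ref{prop:inv} and \eqref{top}.

For (b) and (c), let $\Gamma_{ij}$ be the indicator of $a_{ij}\neq0$. The matrix $M=I+\Gamma+|J^-|$ is $(\kappa+2)$-bounded. We show that for every $\eta>0$, if $\rho$ is small enough or $t_0$ is large enough, then
\begin{equation}\label{absorb}
c\,\tau\le C_\eta\,Mz+\eta\,Mw ,
\end{equation}
where $c$ does not depend on $\eta$. By \eqref{top} and \eqref{compare}, the choice $\eta=c/(2\Lambda(\kappa+2))$ then gives the result.

A nonempty set $A$ with $|A|\le t$ was still available when the first $A_r$ meeting it was chosen. So $|\Delta_A|\le\max_{k\in A}z_k$. Expanding the product, we deduce that for affine functions $f_1,\ldots,f_m$ with $m\le t$ and $|f_r|_1\le1$,
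\begin{equation}\label{prod}
|\Delta(f_1\cdots f_m)|\le\sum_{r\le m}\sum_kz_k\,\delta_kf_r .
\end{equation}

Fix $i$ with $\tau_i>0$. Write $\phi=\phi_i^-$ and $p=(\phi_i^+-\phi_i^-)/\tau_i$. The affine function $p$ does not depend on $x_i$, and satisfies $|p|_1=1$ and $\delta_kp\le\Gamma_{ik}$. Moreover $|p|=1$ on an event which fixes at most $\kappa$ sites. This event has probability at least $(1+e^{2H+2})^{-\kappa}$. Conditioning on the sites other than $i$ gives
\begin{equation}\label{lower}
\Delta\big[p\,(x_i-\tanh\phi)\big]=E^+\big[p\,(\tanh\phi_i^+-\tanh\phi_i^-)\big]\ge v\,\tau_i\,E^+p^2\ge c\,\tau_i .
\end{equation}
It remains to bound the left side from above.

\textit{Case (c).} By the Weierstrass theorem, there is a polynomial $P$ such that $\tanh-P$ and its derivative are bounded by $\eta$ on $[-H-1,H+1]$. Take $t_0=\max(2,1+\deg P)$. The function $g=p\,(\tanh\phi-P(\phi))$ has $\delta_kg\le\eta M_{ik}$, so $|\Delta g|\le\eta(Mw)_i$ by \eqref{compare}. Expand $P(\phi)$ in powers of $\sum_jJ^-_{ij}x_j$. Then \eqref{prod} gives $|\Delta[p\,(x_i-P(\phi))]|\le C_\eta(Mz)_i$. This proves \eqref{absorb}.

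\textit{Case (b).} We linearize $\tanh$ around a moving center. Put
\[
m_u=E_u\phi,\qquad P_u=\tanh m_u+\tanh'(m_u)(\phi-m_u),\qquad g_u=p\,(\tanh\phi-P_u).
\]
Proposition \ref{prop:dob}(i) gives $E_u|\phi-m_u|\le\sqrt\Lambda\,\rho$ and $|m_u'|\le(Mw^u)_i$. As a function of $\phi$, the remainder $\tanh\phi-P_u$ and its derivative are both bounded by $|\phi-m_u|$. Flipping $x_k$ moves $\phi$ by $2|J_{ik}^-|\le2\rho$. Hence
\[
|\partial_kg_u|\le M_{ik}\big(|\phi-m_u|+2\rho\big).
\]
We also have
\[
\frac{d}{du}E_ug_u=\Cov_u(g_u,q)-\tanh''(m_u)\,m_u'\,E_u[p\,(\phi-m_u)].
\]
By Proposition \ref{prop:dob}(i), this derivative has modulus at most $(2\sqrt\Lambda+2)\rho\,(Mw^u)_i$. For $\rho$ small we obtain $|E^+g_1-E^-g_0|\le\eta(Mw)_i$. The left side of \eqref{lower} equals
\[
\Delta[p\,(x_i-P_0)]-E^+[p\,(P_1-P_0)]-(E^+g_1-E^-g_0).
\]
The first term has modulus at most $C(Mz)_i$ by \eqref{prod}. For the second, $|P_1-P_0|\le2|m_1-m_0|=2|\Delta\phi|\le2(Mz)_i$. This proves \eqref{absorb} and concludes the proof.

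\section{Errors of the Screening and Truncated Scores}\label{app:exist}

\textit{Screening score.} The sets $A_r$ are disjoint, so
\begin{equation}\label{FD}
E^\pm F_D=\pm W(D)/2,\qquad\|\delta F_D\|^2\le tW(D),\qquad|F_D|_1\le2\sqrt{DW(D)} .
\end{equation}
Chernoff's bound with Proposition \ref{prop:dob}(ii), followed by Proposition \ref{prop:screen}, gives
\begin{equation}\label{crude}
\err(F_D)\le e^{-W(D)/(16\Lambda t)}\le e^{-c_1V(D)} .
\end{equation}

\textit{Truncated score.} The following statement describes what happens on a plateau of $V$.

\begin{proposition}\label{prop:plateau}
Let $s,m\ge1$ be integers and $|S|\le s$. There are $D\le2^ms$, a set $T\supset S$ of at most $(\kappa+2)D$ sites, a constant $\theta$ and a function $\xi$ of $x_T$ such that
\[
\ell_T=q^D+\theta+\xi,\qquad E^-\xi=0,\qquad\|\delta\xi\|^2\le C\,V(2^ms)/m .
\]
\end{proposition}
\textbf{Proof:} Let $\tau_{(D)}$ be the $D$-th largest entry of $\tau$. Among $D=2s,4s,\ldots,2^ms$, one satisfies
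\[
\tfrac12D\,\tau_{(D)}^2\le V(D)-V(D/2)\le V(2^ms)/m .
\]
Let $T$ be the union of $S$ and of the signature of $q^D$. By \eqref{llr}, $\ell_T-q^D$ differs by a constant from $\int_0^1E_u[q-q^D\mid x_T]\,du$. Let $\xi$ be this function, centered under $\pi^-$. All entries of $\delta(q-q^D)$ are at most $\tau_{(D)}$. By Proposition \ref{prop:dob}(iii), $\delta_k\xi\le\Lambda\tau_{(D)}$ for $k\in T$. Hence $\|\delta\xi\|^2\le\Lambda^2(\kappa+2)D\tau_{(D)}^2$, as required.

\medskip
\textbf{Proof of Theorem \ref{thm:exist}:} Let $S$ attain $R_d$, put $\mathcal E=\log(1/R_d)>0$, and let $m$ be an integer chosen below. If $c_1V(2^md)\ge\mathcal E$, then \eqref{crude} gives $\err(F_{2^md})\le R_d$.

Otherwise, apply Proposition \ref{prop:plateau} with $s=d$, and put $F=q^D+\theta=\ell_T-\xi$. We have $\|\delta\xi\|^2\le C\mathcal E/m$. Wherever $F$ and $\ell_T$ lead to different decisions, $|\ell_T|\le|\xi|$, and hence $\max(\pi_T^+,\pi_T^-)\le e^{|\xi|}\min(\pi_T^+,\pi_T^-)$. Let $\alpha=\eps/2$. H\"older's inequality and Proposition \ref{prop:dob}(ii) yield
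\begin{align*}
\err(F)&\le\tfrac12\sum_{x_T}\min(\pi_T^+,\pi_T^-)\,e^{|\xi|}
\le R(T)^{1-\alpha}\big(\tfrac12E^-e^{|\xi|/\alpha}\big)^\alpha\\
&\le R_d^{\,1-\alpha}\exp\big(\Lambda\|\delta\xi\|^2/\alpha\big).
\end{align*}
For $m=\lceil C\Lambda/\alpha^2\rceil$, the last factor is at most $e^{\alpha\mathcal E}=R_d^{-\alpha}$. In both cases the score has order $t$ and length at most $\max(t,\kappa+1)\,2^md$. This concludes the proof.

\medskip
\textbf{Proof of Proposition \ref{prop:kl}:} By \eqref{compare}, $KL\le\sum_k\tau_kw_k\le\Lambda V(L)$. So \eqref{crude} gives the upper bound. The lower bound is the Bretagnolle--Huber inequality \citep[Lemma 2.6]{Tsybakov}, applied to the smaller of the two directed divergences.

\section{Analysis of the Discovery Algorithm}\label{app:learn}

Among functions of $x_T$, the risk $\cL$ is minimized by $\ell_T$. In particular $\cL(\ell_T)\le\cL(\ell_S)$ if $S\subset T$.

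\begin{proposition}\label{prop:soft}
For $0<\gamma<1$ there is $K_0=K_0(\lambda,H,\kappa,\gamma)$ such that, for every admissible $t$, every integer $s\ge1$ and every $|S|\le s$, some score $F$ of order $t$ has $|F|_1\le K_0\sqrt s$ and $\cL(F)\le\cL(\ell_S)+\gamma$.
\end{proposition}
\textbf{Proof:} We first choose $V_0$ large and then $m$ large, both depending only on $(\lambda,H,\kappa,\gamma)$.

Suppose $V(2^ms)\ge V_0$. Put $D=2^ms$, $\alpha=\log(2/\gamma)$ and $F=2\alpha F_D/W(D)$. By Proposition \ref{prop:screen}, $W(D)\ge V_0/C\ge1$. By \eqref{FD}, $E^\pm F=\pm\alpha$, and both standard deviations are at most $2\alpha\sqrt{\Lambda t/W(D)}\le\gamma/2$. The logistic loss is 1-Lipschitz, so $\cL(F)\le e^{-\alpha}+\gamma/2=\gamma$. Also $|F|_1\le4\alpha\sqrt D$.

Otherwise take $F=q^D+\theta$ from Proposition \ref{prop:plateau}. By \eqref{compare},
\[
|E^+\xi|=|\Delta\xi|\le\|\delta\xi\|\,\|w\|_{((\kappa+2)D)}\le C\sqrt{V_0}\,\|\delta\xi\| .
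\]
Both variances of $\xi$ are at most $\Lambda\|\delta\xi\|^2\le CV_0/m$. For $m$ large, $E^\pm|\xi|\le\gamma$, and so $\cL(F)\le\cL(\ell_T)+\gamma$. By Cauchy--Schwarz, $|q^D|_1\le\sqrt{DV_0}$. Finally, $E^-\ell_T\le0\le E^+\ell_T$ implies $|\theta|\le|q^D|_1+\gamma$. This concludes the proof.

\medskip
\textbf{Proof of Theorem \ref{thm:learn}, upper bound:} The number of stages depends only on $\eps$, and $s_{j+1}=O(s_j)$. So all $s_j$, $k_j$ and $r_j^2$ are $O(d)$. This gives the length and the operation count, since each step scans at most $(L+1)^t$ monomials.

We use two standard facts. First, on the ball $|F|_1\le r$, the Rademacher bound for Lipschitz losses \citep{BM} gives, with probability at least $1-\zeta/2$,
\[
\sup|\hat\cL-\cL|\le Cr\sqrt{\log(2L/\zeta)/n} .
\]
For $K$ large this is at most $\gamma$ on the largest ball used. Second, $k$ Frank--Wolfe steps leave an optimization error of at most $2C_f/(k+2)$, where $C_f$ is the curvature constant \citep[Theorem 1]{Jaggi}. Here $C_f\le r^2$, since the loss has second derivative at most $1/4$ and two scores in the ball differ pointwise by at most $2r$. Hence
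\[
\cL(\hat F_j)\le\min_{|F|_1\le r_j}\cL(F)+3\gamma\qquad\text{for all }j .
\]

In particular $\cL(\hat F_0)\le\log2+3\gamma\le1$. As $\cL\ge0$, some $j<\lceil1/\gamma\rceil$ has $\cL(\hat F_j)\le\cL(\hat F_{j+1})+\gamma$. Let $T$ be the union of the signature of $\hat F_j$ and of a set attaining $R_d$. Then $|T|\le s_{j+1}$, and Proposition \ref{prop:soft} gives
\[
\cL(\hat F_j)\le\cL(\ell_T)+5\gamma .
\]
Both $\hat F_j$ and $\ell_T$ are functions of $x_T$, so the calibration argument of \citet{Zhang} applies. Let $\hat p=1/(1+e^{-\hat F_j})$ and $p=1/(1+e^{-\ell_T})$, and take expectations under $(\pi^++\pi^-)/2$. Pinsker's inequality gives $2E(p-\hat p)^2\le5\gamma$. Therefore
\[
\err(\hat F_j)\le R(T)+2E|p-\hat p|\le R_d+\sqrt{10\gamma}=R_d+\eps/2 .
\]
By Hoeffding's inequality, the final selection loses at most $\eps/2$ with probability at least $1-\zeta/2$.

\medskip
\textbf{Proof of Theorem \ref{thm:learn}, lower bound:} Form $d$ disjoint groups of $N=\lfloor L/d\rfloor$ sites, and mark one site in each group, uniformly and independently. Let $\pi^-$ be uniform. Let $\pi^+$ be the product law with mean $4/\sqrt d$ at marked sites and $0$ elsewhere. For large $d$ this pair belongs to $\cM(0,H,0)$. Comparing the sum of the marked coordinates with $2\sqrt d$ shows that $R_d\le e^{-2}$.

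Each marked site contributes at most $16/d$ to the directed divergence of $\pi^+$ from $\pi^-$. By Pinsker's inequality, a signature with at most $d/200$ marked sites has error at least $0.4>R_d+1/4$. A fixed set of at most $Kd$ sites contains more than $d/200$ marked sites with probability at most $p_0=2^{Kd}N^{-d/200}$. The mutual information between the marks and the data is at most $16n$. By Fano's inequality, success with probability $1/2$ requires $16n\ge\frac12\log(1/p_0)-\log2$. For large $N$ this is the stated bound.

\section{Construction above the Threshold}\label{app:embed}

\textbf{Proof of Proposition \ref{prop:embed}:} Choose a rational $\mu\in(0,1)$ so small that $\beta=\tanh^{-1}(\mu)/\mu$ lies in $(1,\lambda)$. In this proof the constants depend only on $\lambda$.

\textit{Step 1: a quadratic penalty.} We may assume that the gates are AND and NOT. For variables in $\{0,1\}$, the polynomials
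\[
e_1e_2-2(e_1+e_2)e_3+3e_3,\qquad(e_1+e_2-1)^2,\qquad(e_1-e_2)^2
\]
take nonnegative integer values. They vanish exactly when $e_3=e_1e_2$, $e_2=1-e_1$ and $e_2=e_1$, respectively. Let $u\in\{-1,1\}^g$ list the wires, with $u_1$ the label, and let $z\in\{-1,1\}^k$ be a copy of the outputs. Add the penalties of all gates and copies, and the term $(1-yu_1)/2$. We obtain a multilinear quadratic polynomial $\Phi^y(z,u)$. It vanishes on correct computations with label $y$, and is at least $1$ at all other sign vectors. Its quadratic part does not depend on $y$. Fix an integer $A=O(D)$ with $|\Phi^\pm|_1\le A$.

\textit{Step 2: hiding the wires.} Let $M=2D^4+1$. Replace each $u_j$ by the \textit{sum} of $M$ new spins. Together with $z$, these form a vector $s$ of $m=k+gM\le4D^5$ spins. Define
\[
\Psi^y(s)=\Phi^y(z,u)+2A\sum_j(u_j^2-1).
\]
Each $u_j$ is an odd integer. If $\omega=\max_j|u_j|\ge3$, then $\Psi^y\ge2A(\omega^2-1)-A\omega^2\ge1$. So $\Psi^y$ vanishes when $(z,u)$ is a correct computation with label $y$, and is at least $1$ otherwise.

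Let $\nu^y\propto\exp(-2m\Psi^y)$. This law is within $2^me^{-2m}$ of the uniform law on the zeros of $\Psi^y$. Every correct computation corresponds to the same number $\binom{M}{(M+1)/2}^g$ of zeros. Under the uniform law on the zeros, $z$ therefore has law $\mathcal P^y$. Given $(z,u)$, the $g$ groups of new spins are independent, and each is uniform subject to its sum $u_j=\pm1$.

Reveal at most $D$ of the new spins one at a time. Each has conditional mean at most $D/(M-D)$ in modulus. Under $\nu^y$, the joint law of $z$ and these spins is thus within $O(D^{-2})$ of the product of $\mathcal P^y$ and the uniform law.

\textit{Step 3: reducing the width.} Let $U^y$ be the multilinear quadratic polynomial which equals $-2m\Psi^y$ on sign vectors. Then $|U^y|_1=O(mAgM^2)=O(D^{15})$. Let $N=2D^{54}+1$, and replace each spin $s_l$ by a block of $N$ sites, with average $\bar x_l$. Thus $L=mN\le D^{60}$ for large $D$. Define
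\[
\pi^y(x)\propto\exp\Big(\frac{\beta N}{2}\sum_{l\le m}\bar x_l^2+U^y(\bar x/\mu)\Big).
\]
This is an autologistic distribution whose couplings do not depend on $y$. Its width is at most $\beta+O(D^{15}/N)$, and each parameter is $O(D^{15}/N)$. The required bounds hold for large $D$. Rounding $\beta$ within $L^{-3}$ changes the law by $O(L^{-2})$, so the parameters can be taken rational.

First omit the term $U^y$. The blocks are then independent Curie--Weiss models. Write $x_i=s_l\eta_i$ on block $l$, where $s_l$ is the sign of $\bar x_l$. By symmetry, $s$ is uniform and independent of $\eta$.

Let $\psi(r)$ be $\beta r^2/2$ plus the entropy of a sign with mean $r$. Then $\psi'(r)=\beta r-\tanh^{-1}r$. So $\psi$ is maximal exactly at $\pm\mu$, where $\psi''<0$, and hence $\psi(r)\le\psi(\mu)-c(|r|-\mu)^2$. The total weight of $\{\bar x_l=r\}$ lies between $e^{N\psi(r)}/(N+1)$ and $e^{N\psi(r)}$. Consequently, outside an event of probability $O(mN^2e^{-cN^{1/3}})$,
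\[
\big|\,|\bar x_l|-\mu\,\big|\le N^{-1/3}\le D^{-18}\qquad\text{for all }l .
\]

Now restore $U^y$. Both $U^y(\bar x/\mu)$ and $U^y(s)$ are always $O(D^{15})$. Since $N^{1/3}\ge D^{18}$, the exceptional event remains exponentially unlikely after weighting by the exponential of either one. Outside this event they differ by $O(D^{-3})$. Hence $\pi^y$ is within $O(D^{-3})$ of the law in which $s\sim\nu^y$ is independent of $\eta$, and $\eta$ keeps its Curie--Weiss law.

Given its block averages, $\eta$ is uniformly arranged in each block. When at most $D$ of its coordinates are revealed successively, outside the exceptional event each has conditional mean $\mu+O(D^{-18})$. Their law is thus within $O(D^{-17})$ of that of i.i.d.\ signs with mean $\mu$.

Let $B_1,\ldots,B_k$ be the blocks of $z_1,\ldots,z_k$. On every other block, define $\tilde X$ as one independent fair sign multiplied by i.i.d.\ signs of mean $\mu$. A set $T$ of at most $D$ sites meets at most $D$ blocks. By Step 2, $\pi_T^y$ is within $O(D^{-2})\le1/D$ of the law of $\tilde X_T$. This concludes the proof.

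\section{Loss of Accuracy and Hardness}\label{app:neg}

Let $r$ be the least odd integer above $2\mu^{-2}\log(2k/\eps)$. By Hoeffding's inequality, a majority vote over $r$ coordinates of $\tilde X$ in $B_j$ recovers $Z_j$ with error at most $\eps/(2k)$. We always take $D\ge2/\eps$.

\medskip
\textbf{Proof of Theorem \ref{thm:gap}:} Fix $k\ge(t+1)^2/\eps^2$, and let $\mathcal P^y$ be uniform on $\{z:\prod_jz_j=y\}$. Put $d=kr$ and apply Proposition \ref{prop:embed} with $D\to\infty$. The product of the $k$ majority votes has error at most $\eps/2+1/D\le\eps$.

Let $F$ have order $t$ and length at most $L^{1/60}\le D$. Up to an error $1/D$, we may evaluate $F$ on $\tilde X$. Condition on $\eta$ and on the coordinates outside the $B_j$. Then $F$ becomes a polynomial of degree at most $t$ in $Z$. With a fair label, $Z$ is uniform and the label is its parity. After subtracting a small constant, $F$ makes the same decisions and never vanishes.

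We recall the argument of \citet{ABFR}. Let $e=\lfloor(k-t-1)/2\rfloor$. If $F$ misclassified fewer than $\sum_{j\le e}\binom kj$ points, some nonzero multilinear $P$ of degree at most $e$ would vanish on all of them. We would then have $\sum_zF(z)P(z)^2\prod_jz_j>0$, which is impossible since $FP^2$ has degree less than $k$. The fraction of misclassified points is therefore at least
\[
2^{-k}\sum_{j\le e}\binom kj\ge\frac12-\frac{t+1}{2\sqrt k}\ge\frac12-\frac\eps2 .
\]
Here we used that at most $t+1$ integers lie strictly between $e$ and $k-e$, and that each has binomial probability at most $1/\sqrt k$. Hence $\err(F)\ge\frac12-\eps$.

\medskip
\textbf{Proof of Theorem \ref{thm:hard}:} We use the hardness of the nearest codeword problem \citep{ABSS}, in the following form. One is given an integer $w\ge1$ and an affine subspace $\mathcal A=e+\mathcal C$ of $\mathbb F_2^k$, with $\mathcal C$ linear and $e\notin\mathcal C$. One must decide whether the least Hamming weight in $\mathcal A$ is at most $w$ or exceeds $2^{(\log k)^{1/3}}w$. Every problem in NP reduces to this one in quasi-polynomial time.

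Identify signs with elements of $\mathbb F_2$. Let $\mathcal P^y$ be uniform on $\{z\in\mathcal C^\perp:\langle e,z\rangle=y\}$, which is sampled by a circuit of polynomial size. Put $d=wr$, and apply Proposition \ref{prop:embed} with $D\ge\max(Kd,1/H)$ polynomial in $k$.

Suppose that some $e'\in\mathcal A$ has weight at most $w$. Then $y=\langle e',Z\rangle$, and $w$ majority votes give $R_d\le\eps$.

In the other case, for large $k$, every element of $\mathcal A$ has weight above $Kd$. A set $T$ of at most $Kd$ sites meets the blocks $B_j$ for $j$ in a set $I$ with $|I|\le Kd$. No element of $\mathcal A$ is supported in $I$. By linear duality, some $z_0\in\mathcal C^\perp$ vanishes on $I$ and has $\langle e,z_0\rangle=1$. Translation by $z_0$ exchanges the two laws $\mathcal P^y$ and fixes $Z_I$. So $\tilde X_T$ has the same law for both labels, and $R(T)\ge\frac12-1/D\ge\frac12-\eps$. This concludes the proof.

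\end{document}
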